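\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{Caching Games and Knockout Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Multiple Caching Game, $d$ treasures are hidden behind $n$ doors, and they have to be collected one by one with $d$ guesses of at most $k$ doors each.
P\'alv\"olgyi proved that the value of this game is $k^d/\binom{n+d-1}d$ when $n$ is large enough.
We give a short counting proof, in which the guesses are the matches of a random knockout tournament among the doors.
The proof works for every $n\ge d(k-1)+1$, which is the exact range of the formula, as conjectured by J\'anosik, Mikl\'os, Simon and Z\'olomy.
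Together with an upper bound of Cs\'oka, it gives the same value for Alpern's Caching Game when $k$ is an integer and $n\ge d(k-1)+1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The {\em Multiple Caching Game} of P\'alv\"olgyi \cite{P} has two players and three positive integer parameters $n$, $d$ and $k$.
{\em Hider} (he) puts $d$ treasures behind the doors $1,\dots,n$, any number behind each.
Then {\em searcher} (she) repeatedly guesses a set of at most $k$ doors.
If all the guessed doors are empty, the game ends and she has lost.
If not, hider chooses a nonempty guessed door, names it, and removes one treasure from it.
She wins when all the treasures have been removed.
Her probability of winning under optimal play is the value $v_M(n,d,k)$.

The main theorem of \cite{P} determines this value for all $n$ that are sufficiently large in terms of $d$ and $k$.
We give a simpler proof, which also yields the best possible range of $n$.

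\begin{thm}\label{thm:m}
If $n\ge d(k-1)+1$, then $v_M(n,d,k)=\frac{k^d}{\binom{n+d-1}d}$.
\end{thm}

An {\em allocation} is a vector $\mu=(\mu_1,\dots,\mu_n)$ of nonnegative integers with sum $d$, where $\mu_i$ is the number of treasures behind door $i$.
There are $\binom{n+d-1}d$ allocations.
The upper bound is the easy half of the theorem, and we repeat its proof from \cite{P}.

\begin{lem}\label{lem:upper}
By choosing uniformly from a set of $N$ allocations, hider can keep the probability that searcher wins at most $k^d/N$.
\end{lem}
\begin{proof}
Let him always name the smallest nonempty guessed door.
By averaging, we may assume that searcher is deterministic.
Then at most $k^d$ sequences of $d$ answers can occur.
When she wins, the answers list all the treasures, so they determine the allocation.
Hence she wins against at most $k^d$ allocations.
\end{proof}

For the lower bound, searcher draws a uniformly random knockout bracket with the doors as contestants.
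Each guess is a match of $k$ doors, and the door named by hider advances.
This is optimal because the number of tournaments in which each door $i$ wins exactly $\mu_i$ matches is the same for all allocations $\mu$.

The game was introduced as a discrete model of {\em Alpern's Caching Game} \cite{AFLC}.
There the $d$ treasures are buried in $n$ holes, and the depths of the deepest treasures of the holes must add up to at most $1$.
Searcher digs adaptively, and wins if she reaches every treasure with a total of at most $k$ units of digging.
Write $v_A(n,d,k)$ for the value.
We recall the link between the two games.

\begin{obs}[\cite{P}]\label{obs:link}
If $k$ is a positive integer, then $v_A(n,d,k)\ge v_M(n,d,k)$.
\end{obs}
\begin{proof}
Searcher simulates a guess by deepening the guessed holes at equal speed until one of them yields a treasure, and takes this hole as the answer.
(If she reaches several treasures at once, she takes one and leaves the others for later guesses.)
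A round costs at most $k$ times the depth added to the answering hole.
Over the rounds in which a given hole answers, these additions sum to at most the depth of its deepest treasure.
So a win in the simulated game costs at most $k$ in total.
\end{proof}

Cs\'oka \cite[Theorem 2.37]{Cs} proved that $v_A(n,d,k)\le k^d/\binom{n+d-1}d$ for all $n$, $d$ and $k$.
This is the only result that we use without proof, and we need it only for the following consequence of Theorem \ref{thm:m} and Observation \ref{obs:link}.

\begin{thm}\label{thm:a}
If $k$ is a positive integer and $n\ge d(k-1)+1$, then $v_A(n,d,k)=\frac{k^d}{\binom{n+d-1}d}$.
\end{thm}

Section \ref{sec:s} is a warm-up that is not needed later.
Section \ref{sec:m} contains the proof of Theorem \ref{thm:m}.
Section \ref{sec:small} shows that its formula fails for all smaller $n$, and Section \ref{sec:remarks} closes with remarks and questions.

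\subsection{History of the problem}\label{sec:history}

Small cases of Alpern's Caching Game were solved in \cite{AFLC,CsL}.
Cs\'oka \cite{Cs} proved the formula of Theorem \ref{thm:a} for $d=2$, and conjectured it for every $d$ when $n\ge dk$.
P\'alv\"olgyi \cite{P} proved Theorems \ref{thm:m} and \ref{thm:a} for large $n$, and conjectured that $n\ge dk-1$ suffices.
His proof starts from an optimal strategy for $k=1$ and encodes the treasures found so far by a Young diagram.
It multiplies by $k$ the conditional probability of repeating the last door given this diagram, and compares the two strategies round by round.
It needs $n$ to be large for the multiplied probabilities to stay at most $1$.

J\'anosik, Mikl\'os, Simon and Z\'olomy found that fewer doors can be enough, and proposed the following.

\begin{conj}[{\cite[Conjecture 1.5]{JMSZ}}]\label{conj}
If $n$, $d$ and $k$ are positive integers with $n\ge d(k-1)+1$, then $v_M(n,d,k)=v_A(n,d,k)=k^d/\binom{n+d-1}d$.
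\end{conj}

They gave strategies for $d=2$, for $d=3$ and for a few further triples.
Theorems \ref{thm:m} and \ref{thm:a} prove Conjecture \ref{conj}, and with it the two earlier conjectures for integer $k$.

Two ingredients of our proof have predecessors.
First, a door that was guessed but not named is never guessed again.
P\'alv\"olgyi's strategy has this property, and it is singled out in \cite[Observation 3.1]{JMSZ}, where it motivates Conjecture \ref{conj}.
Second, Lemma \ref{lem:count} is a form of the classical fact that the number of labelled plane forests with given outdegrees depends only on the numbers of vertices and edges.
We prove it by merging trees step by step, in the manner of Pitman's proof of Cayley's formula \cite{Pit}.
Our contribution is the random bracket strategy and the reduction of the game to this count.

\section{Warm-up and Single Caching Game}\label{sec:s}

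In the {\em Single Caching Game}, each door may hide at most one treasure.
For $n\ge dk$ its value is $k^d/\binom nd$ \cite[Theorem 1]{P}, for the following reason.
The upper bound is Lemma \ref{lem:upper}.
For the lower bound, searcher guesses $d$ disjoint $k$-sets of doors, chosen uniformly at random.
Each such choice wins against the $k^d$ allocations that have one treasure in each set, and by symmetry every allocation is beaten by the same number of choices.

We will argue in the same way in the Multiple Caching Game, but there a named door may hide further treasures, so it should stay in play.
Take $n=4$, $d=3$ and $k=2$.
There are $15$ ways to organize a knockout competition of four doors: $12$ of the form $(((ab)c)e)$ and $3$ of the form $((ab)(ce))$.
Each has $8$ possible courses, and each course beats the allocation given by the numbers of wins.
For instance, if the bracket is $((13)(24))$ and $\mu=(2,1,0,0)$, then hider must answer $1$ to $\{1,3\}$, then $2$ to $\{2,4\}$, and finally $1$ to $\{1,2\}$.
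The brackets that beat this allocation are
\[
(((13)4)2),\quad (((14)3)2),\quad (((23)1)4),\quad (((24)1)3),\quad ((13)(24)),\quad ((14)(23)).
\]
The allocations $(3,0,0,0)$ and $(1,1,1,0)$ are also beaten by six brackets each, although no symmetry of the doors explains this.
So a random bracket wins with probability $6/15=2^3/\binom63$.
This is the strategy found for these parameters in \cite[Section 3.1]{JMSZ}, written in a form that generalizes.

\section{Multiple Caching Game}\label{sec:m}

Assume throughout this section that $n\ge d(k-1)+1$.

A {\em bracket} is a forest of rooted trees whose leaves are the $n$ doors, and whose other vertices, called {\em matches}, have exactly $k$ children each.
Matches have no names, children and trees are unordered, and a door may form a tree by itself.
We draw the roots at the top.
A bracket with $t$ matches has $n+t$ vertices and $kt$ edges, so it consists of $n-t(k-1)$ trees.

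Label each leaf by its own door.
A {\em tournament} is obtained from a bracket by giving each match, from the bottom up, the label of one of its children; this door {\em wins} the match.
The $k$ children carry different labels, as their subtrees are disjoint.
Thus a bracket with $d$ matches gives exactly $k^d$ tournaments.
In a tournament, the vertices labelled $i$ form a path going up from leaf $i$.
The {\em score} of a tournament is the vector whose $i$th entry is the number of matches won by door $i$.
If there are $d$ matches, the score is an allocation.

Searcher {\em plays} a bracket with $d$ matches as follows.
She visits the matches in a fixed order in which each comes after all those below it.
At each match she guesses the labels of its $k$ children, and labels the match with the door that hider names.

\begin{lem}\label{lem:forced}
Suppose that hider's allocation is the score of a tournament, and searcher plays the bracket of this tournament.
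Then she wins, and the labels she writes are those of the tournament.
In particular, different tournaments with the same score have different brackets.
\end{lem}
\begin{proof}
Suppose that her labels agree with the tournament so far.
Then the number of treasures left behind each door is the number of its wins that are still to come.
The winner of the next match therefore has a treasure.
The other $k-1$ contestants have all their wins below this match, so they are empty.
Hence hider has to name the winner, and the claim follows by induction.
The last statement holds because the bracket and the allocation determine all the labels.
\end{proof}

\begin{lem}\label{lem:count}
Every allocation is the score of exactly
\[
T=\prod_{t=0}^{d-1}\binom{n-1-t(k-1)}{k-1}>0
\]
tournaments.
\end{lem}
\begin{proof}
There is one tournament with no matches.
So it suffices to show that raising the $i$th entry of a score with sum $t<d$ by one multiplies the number of tournaments by $\binom{n-1-t(k-1)}{k-1}$.

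Take a tournament with the old score, and choose $k-1$ of its $n-1-t(k-1)$ trees that do not contain door $i$.
Let $v$ be the highest vertex labelled $i$.
Insert a new match labelled $i$ directly above $v$ (between $v$ and its parent, if it has one), and make the roots of the chosen trees its other children.
The result is a tournament in which $i$ has one more win and the other doors have as many as before.
Every tournament with the new score arises exactly once: to undo the step, delete the highest match won by $i$, put its child labelled $i$ in its place, and let its other $k-1$ children become the roots of the chosen trees.

All factors of $T$ are positive because $n-1\ge d(k-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:m}]
Lemma \ref{lem:upper} gives the upper bound.
Let $B$ be the number of brackets with $d$ matches.
Counting the tournaments with $d$ matches by their brackets and by their scores, we get from Lemma \ref{lem:count} that
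\[
B\cdot k^d=\binom{n+d-1}d\cdot T>0.
\]
Let searcher play one of the $B$ brackets, chosen uniformly at random.
Whatever the allocation is, it is the score of $T$ tournaments, and by Lemma \ref{lem:forced} these give $T$ different brackets with which she wins.
So she wins with probability at least $T/B=k^d/\binom{n+d-1}d$.
\end{proof}

\section{Small \texorpdfstring{$n$}{n}}\label{sec:small}

If $n\le d(k-1)$, then there is no bracket with $d$ matches.
The formula also fails at exactly this point.
The argument below is from \cite[Theorem 2.3 and Remark 3.4]{JMSZ}.

\begin{claim}\label{claim:sharp}
If $n\le d(k-1)$, then $v_M(n,d,k)<k^d/\binom{n+d-1}d$.
\end{claim}
\begin{proof}
We have $v_M(n,d,k)\le v_M(n,d-1,k)$, where $v_M(n,0,k)=1$.
Indeed, against $d-1$ treasures searcher can imagine an extra one behind door $1$ and follow her strategy for $d$ treasures.
She skips the first guess that contains door $1$, pretending that it was answered with the extra treasure.
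A win in the imagined game gives a win in the real one.
Now Lemma \ref{lem:upper} yields
\[
v_M(n,d,k)\le\frac{k^{d-1}}{\binom{n+d-2}{d-1}}=\frac{n+d-1}{dk}\cdot\frac{k^d}{\binom{n+d-1}d},
\]
and $n+d-1<dk$ by assumption.
\end{proof}

Thus $v_M(n,d,k)=k^d/\binom{n+d-1}d$ holds if and only if $n\ge d(k-1)+1$.

\section{Concluding remarks}\label{sec:remarks}

The optimal strategy is easy to sample.
Choose a uniformly random allocation, grow a tournament with this score by the steps in the proof of Lemma \ref{lem:count}, choosing the trees uniformly each time, and then erase the winners.
All tournaments with $d$ matches are equally likely, and hence so are all brackets.

Our proof does not determine $v_M(n,d,k)$ for $n\le d(k-1)$.
In that range the value can depend on who chooses the named door \cite[Theorem 1.8]{JMSZ}.
Is there a similar description of an optimal strategy there, perhaps with a tournament in which eliminated doors may return?

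Theorem \ref{thm:a} needs $k$ to be an integer, while Cs\'oka also conjectured the formula for a range of non-integer $k$ (see \cite{Cs,P}).
Is there a continuous analogue of a bracket that covers these cases?

\end{document}
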